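# A Short Proof of the Recovery Guarantees for Doubly-Unlinked Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In doubly-unlinked regression, one unknown permutation separates the responses from their covariates, and a second separates them from the sites that determine their covariance. Burman, Choudhury and Dey (2026) state two guarantees for the maximum likelihood estimator in a block version of this model, one for the permutations and one for the regression coefficient. We replace their analysis by two short propositions based on Gaussian integrals. For the coefficient, we obtain their bound, in their regime and with their constant, in a slightly stronger form. Their claim for the pair of permutations is false as stated, because the second permutation need not be identifiable. We prove the claimed rate for the covariate permutation with no added hypothesis, and for the pair under a separation condition that we show to be necessary.

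## 1 Introduction

Shuffled regression asks what can be learned from covariates and responses whose pairing has been lost. With dependent data, the assignment of responses to times or locations may be lost too. Burman et al. (2026) describe both losses through the data generating process

$$
Y=\Pi_XX\beta+\Pi_SW+\epsilon, \tag{1}
$$

where $\Pi_X$ and $\Pi_S$ are unknown permutation matrices, $W$ is a latent Gaussian process and $\epsilon$ is white noise. Their central conclusion is that $\beta$ can be estimated under weaker conditions than those needed to recover both permutations.

For independent errors, Pananjady et al. (2018) analyzed permutation recovery, and Lufkin et al. (2024) found the sharp thresholds. These works handle the unknown coefficient either by projecting it out or by discretizing it. Burman et al. (2026), whose analysis is the only one we know for (1), take the first route. They split the difference of two projected losses into three terms, which they control through truncation, the Hanson–Wright inequality, trace and interlacing inequalities, and a small-ball lemma of Pananjady et al. (2018).

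We contribute a shorter proof, a correction and an extension. The proof integrates over the coefficient. The square root of the likelihood is a Gaussian function of the coefficient, so its maximum is an explicit multiple of its integral. This turns the error probability into a Hellinger affinity with a closed form, and none of the tools just listed is needed. The correction is a condition on the covariance, which appears in the same formula and without which $\Pi_S$ cannot be recovered at an exponential rate. The extension lets the block size grow and shows that estimating $\beta$ needs no signal-to-noise condition.

The ingredients have precedents. Replacing a maximum by an integral is the pseudo-maximization principle surveyed by de la Peña et al. (2007). In database alignment, where there is no unknown coefficient, Dai et al. (2019) bound permutation errors by affinities and bound the resulting determinant through its trace, as we do. Inequality (S3) below and the plan of recovering $\Pi_X$ before estimating $\beta$ are taken from Burman et al. (2026), who build on Pananjady et al. (2018). Han et al. (2023) note, for covariance alignment, that symmetries of a covariance matrix prevent identification of a permutation.

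Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Background and Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. The largest eigenvalue of the matrix $\Sigma$ below is $\lambda$, and its condition number is $\kappa$.

**Formal Problem Setup.** Put $\Pi_1=\Pi_S^\top\Pi_X$, $\Pi_2=\Pi_S^\top$ and $\Sigma=\operatorname{Cov}(W)+\operatorname{Cov}(\epsilon)$. Multiplying (1) by $\Pi_2$ gives the form that we use.

**Assumption 1 (Data generation).** *We have $\Pi_2Y=\Pi_1X\beta+W^*$, where $X\sim\mathcal N(0,I_n)$ and $W^*\sim\mathcal N(0,\Sigma)$ are independent, $\beta\in\mathbb R$, and $\Sigma$ is known and positive definite.*

This assumption is in force throughout. Unit variance for $X$ is also the normalization in the proofs of Burman et al. (2026), and any other variance can be absorbed into $\beta$.

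**Block Permutation Structure.** Let $n=KB$ with $K\ge2$. Both permutations belong to the group $\mathcal G$ of the $K!$ matrices that apply one permutation of $\{1,\dots,K\}$ to each of $B$ blocks. The maximum likelihood estimator (MLE) is any measurable choice of

$$
(\widehat\Pi_1,\widehat\Pi_2,\hat\beta)\in\operatorname*{arg\,min}_{P_1,P_2\in\mathcal G,\ b\in\mathbb R}\big\|\Sigma^{-1/2}(P_2Y-bP_1X)\big\|^2, \tag{2}
$$

and we set $\widehat\Pi_X=\widehat\Pi_2^\top\widehat\Pi_1$. The theorems of Burman et al. (2026) print "arg max", but their definition of the MLE and their proofs use the minimum.

Let $k(R)$ be the number of indices that $R\in\mathcal G$ moves in one block. At most $K^k$ elements have $k(R)=k$, and none has $k(R)=1$. Hence, for $y\ge0$,

$$
\min\Big\{1,\ 2\sum_{R\ne I}y^{k(R)}\Big\}\le4K^2y^2. \tag{3}
$$

Indeed, if $Ky\le1/2$ we sum a geometric series, and otherwise the right side exceeds one.

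## 3 Theoretical Guarantees for MLE

**Signal-to-Noise Ratio.** Following Burman et al. (2026), let $\mathrm{SNR}=\beta^2/(\lambda\kappa)$. They hold $K$ fixed, let $B$ grow, and consider covariances with eigenvalues bounded away from zero and infinity. Their Theorems 1 and 2 make the following claims.

**(A)** If $\mathrm{SNR}=\Omega(K^\alpha)$ with $\alpha>1$ and $B\ge\alpha\log K/(K^\alpha-K)$, then, for universal $c_1^*,c_2^*>0$,

$$
\mathbb P\big((\widehat\Pi_1,\widehat\Pi_2)\ne(\Pi_1,\Pi_2)\big)=O\big(K^4\,\mathrm{SNR}^{-c_1^*}e^{-2c_1^*B}\big)+O\big(K^2e^{-c_2^*B}\big).
$$

Their proof reads the first hypothesis as $\mathrm{SNR}\ge K^\alpha$.

**(B)** Let $\phi(s)=(\log s-1)^2/\log s$. If $\log\mathrm{SNR}>1$ and $B=\Omega\big((1+\gamma)\log K/\phi(\mathrm{SNR})\big)$ with $\gamma>0$, then, for some $\delta<1$ and a universal $c_1$,

$$
|\hat\beta-\beta|\le\sqrt{5\lambda\kappa}\,\frac{n^{-(1-\delta)/2}}{1-n^{-(1-\delta)/2}}
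$$

with probability at least $1-c_1K^2e^{-2B\phi(\mathrm{SNR})}-2e^{-n^\delta}$.

**Rates for Recovery.** Two quantities govern our bounds. The first measures the strength of the signal. For $\beta\neq0$, set

$$
\varepsilon=K^2\sqrt{1+2/\mathrm{SNR}}\ \big(1+\mathrm{SNR}/2\big)^{-B/2}.
$$

The hypotheses of (A) and (B) each imply $\mathrm{SNR}\ge2$, in which case $\varepsilon\le\sqrt2K^22^{-B/2}$.

The second measures how close $\Sigma$ is to its relabelings. For $Q\in\mathcal G$, set

$$
\Sigma_Q=Q^\top\Sigma Q,\qquad
\rho_Q=\left(\frac{\det\Sigma}{\det\frac12(\Sigma+\Sigma_Q)}\right)^{1/2},\qquad
D=\sum_{Q\ne I}\rho_Q.
$$

Here $\rho_Q\le1$ is the Hellinger affinity of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma_Q)$, so $1+D\le K!$.

**Assumption 2 (Separation).** *There is $\eta>0$, not depending on $B$, such that $\rho_Q\le e^{-\eta k(Q)B}$ for all $Q\in\mathcal G$.*

**Theorem 1.** *Let $\beta\ne0$, $K\ge2$ and $B\ge1$.*

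*(a) The covariate permutation satisfies $\mathbb P(\widehat\Pi_X\ne\Pi_X)\le6(1+D)\varepsilon$.*

*(b) The pair satisfies*

$$
\mathbb P\big((\widehat\Pi_1,\widehat\Pi_2)\ne(\Pi_1,\Pi_2)\big)\le12\varepsilon+\sqrt{2\kappa}\,\min\{1,D\}.
$$

*Under Assumption 2, the last term is at most $6\sqrt\kappa\,K^2e^{-2\eta B}$.*

*(c) For each $Q\ne I$, every estimator of the pair has error probability at least $\rho_Q^2/4$ at one of the parameter values $(\Pi_1,\Pi_2)$ and $(Q\Pi_1,Q\Pi_2)$.*

See Section S1.2 for the proof. Part (a) gives the rate in (A) for $\Pi_X$, and part (b) gives it for the pair under Assumption 2, with an exponent depending on $\eta$. Both need only $\mathrm{SNR}\ge2$, and the $K^4$ term is unnecessary.

Part (c) shows that Assumption 2 cannot be weakened. If the error probability is at most $Ce^{-cB}$ at every true pair, then $\rho_Q\le2\sqrt C e^{-cB/2}$ for all $Q\neq I$. Thus, for fixed $K$, bounded $\kappa$ and $\mathrm{SNR}\ge2$, *the pair is recovered at an exponential rate if and only if Assumption 2 holds for all large $B$.* Section S1.5 verifies the assumption for a stationary time series.

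The coefficient can be estimated without any separation.

**Theorem 2.** *Let $\beta\ne0$, $K\ge2$ and $B\ge1$. For every $u>0$,*

$$
\mathbb P(|\hat\beta-\beta|>u)\le K!\left\{6\varepsilon+\Big(1+\frac{u^2}{\lambda\kappa}\Big)^{-n/2}\right\}. \tag{4}
$$

*In particular, if $\mathrm{SNR}\ge2$ and $K\log K\le n^\delta\le B/15$, then with probability at least $1-2e^{-n^\delta}$,*

$$
|\hat\beta-\beta|\le\sqrt{5\lambda\kappa}\ n^{-(1-\delta)/2}.
$$

See Section S1.3 for the proof. For fixed $K$ and any $\delta\in(0,1)$, the condition on $n^\delta$ holds once $B$ exceeds a threshold depending only on $K$ and $\delta$. This proves (B) for every $\delta\in(0,1)$, with a smaller radius and without the term involving $c_1$. Below the threshold, the wording "for some $\delta<1$" is met trivially: as $\delta\uparrow1$, the radius in (B) diverges while the allowed failure probability stays above $2e^{-n}$.

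**Why (A) Needs Correction.** If $\Sigma_Q=\Sigma$ for some $Q\ne I$, then $\rho_Q=1$, and Theorem 1(c) contradicts (A) however large the SNR is. This happens for independent errors, where $\Sigma$ is a multiple of $I_n$.

It also happens for every isotropic kernel if site $j$ of block $i$ is placed at

$$
\big(i,\ \cos(2\pi j/K),\ \sin(2\pi j/K)\big)\in\mathbb R^3,
$$

because a cyclic shift of $j$ preserves all distances. With an exponential kernel, the eigenvalues of this $\Sigma$ stay bounded away from zero and infinity as $B$ grows.

The gap is in Case 2 of the original proof. There, the event that a difference of two noise terms is positive is treated as implying that one of them exceeds a positive threshold in absolute value.

**Growing Block Size.** The next result is not needed for fixed $K$. It removes the factor $1+D$ from Theorem 1(a) and the SNR condition from Theorem 2.

**Theorem 3.** *Let $K\ge2$ and $B\ge1$.*

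*(a) If $\mathrm{SNR}\ge K^\alpha$ with $\alpha>1$, then $\mathbb P(\widehat\Pi_X\ne\Pi_X)\le C_\alpha K^22^{-B/2}$, where $C_\alpha$ depends only on $\alpha$.*

*(b) For every $\beta\in\mathbb R$ and every $\delta<1$ with $n^\delta\ge2K\log K$, with probability at least $1-e^{-n^\delta}$,*

$$
|\hat\beta-\beta|\le2e^6\sqrt{\lambda\kappa}\ n^{-(1-\delta)/2}.
$$

See Section S1.4 for the proof. An admissible $\delta$ exists in part (b) as soon as $B>2\log K$.

## 4 Discussion

The proof rests on one bound for the probability of selecting a given pair of permutations. Apart from the prefactor $\sqrt{2\kappa}$, this bound has one factor for each broken link. The factor for the covariate link decreases with the signal, while the factor for the domain link depends on $\Sigma$ alone. This explains why a strong signal cannot identify $\Pi_S$, and why failing to identify $\Pi_S$ does not prevent estimation of $\beta$.

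As in the original theory, we take $\Sigma$ to be known and analyze the exact MLE. We make no claim about the variational algorithm of Burman et al. (2026). We obtain their constant $\sqrt5$ in the range given in Theorem 2, which covers their regime. For growing $K$ outside that range, Theorem 3(b) has a larger constant, which we have not optimized.

## References

Burman, A., Choudhury, S. & Dey, D. (2026), 'Doubly-unlinked regression for dependent data', arXiv:2603.19506.

Dai, O. E., Cullina, D. & Kiyavash, N. (2019), 'Database alignment with Gaussian features', *Proceedings of AISTATS*, 3225–3233.

de la Peña, V. H., Klass, M. J. & Lai, T. L. (2007), 'Pseudo-maximization and self-normalized processes', *Probability Surveys* **4**, 172–192.

Han, Y., Rigollet, P. & Stepaniants, G. (2023), 'Covariance alignment: from maximum likelihood estimation to Gromov–Wasserstein', arXiv:2311.13595.

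Kailath, T. (1967), 'The divergence and Bhattacharyya distance measures in signal selection', *IEEE Transactions on Communication Technology* **15**(1), 52–60.

Lufkin, L., Wu, Y. & Xu, J. (2024), 'Sharp information-theoretic thresholds for shuffled linear regression', arXiv:2402.09693.

Pananjady, A., Wainwright, M. J. & Courtade, T. A. (2018), 'Linear regression with shuffled data: statistical and computational limits of permutation recovery', *IEEE Transactions on Information Theory* **64**(5), 3286–3300.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

---

# SUPPLEMENTARY MATERIAL

## S1 Proofs

Rename $(\Pi_1X,\Pi_2Y)$ as $(X,Y)$, so that $Y=\beta X+W^*$ and $X$ is still standard Gaussian. Index the candidates $(P_1,P_2)$ in (2) by

$$
Q=P_2\Pi_2^\top,\qquad R=Q^\top P_1\Pi_1^\top.
$$

This is a bijection of $\mathcal G^2$, and the loss becomes $(Y-bRX)^\top\Sigma_Q^{-1}(Y-bRX)$.

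All the $\Sigma_Q$ have the same eigenvalues. Therefore $(\hat\beta,\widehat R,\widehat Q)$ maximizes $p_{b,R,Q}(Y)$, where $p_{b,R,Q}$ is the density of $\mathcal N(bRX,\Sigma_Q)$. The true density of $Y$ given $X$ is $p=p_{\beta,I,I}$. We have $\widehat\Pi_X=\Pi_X$ exactly when $\widehat R=I$, and the pair is correct exactly when $\widehat R=\widehat Q=I$.

We discard the null event $X=0$ and put

$$
d_R=\min_{b\in\mathbb R}\|X-bRX\|.
$$

The three standard Gaussian facts that we use are stated as Lemmas 2–4 in Section S1.6.

### S1.1 Propositions used in Theorems

**Proposition 1.** *For all $R,Q\in\mathcal G$,*

$$
\mathbb P(\widehat R=R,\ \widehat Q=Q\mid X)\le\sqrt{2\kappa}\ \rho_Q\,e^{-\beta^2d_R^2/(8\lambda)}.
$$

*Proof.* Fix $X$ and write $p_b=p_{b,R,Q}$. For every $y$, the function $b\mapsto\log p_b(y)$ is a quadratic with second derivative $-J$, where

$$
0<J=(RX)^\top\Sigma_Q^{-1}RX\le\kappa\|X\|^2/\lambda.
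$$

Since $\int e^{-Jb^2/4}\,db=\sqrt{4\pi/J}$,

$$
\max_b\sqrt{p_b(y)}=\sqrt{\frac J{4\pi}}\int_{\mathbb R}\sqrt{p_b(y)}\,db. \tag{S1}
$$

At every $y$ for which $(R,Q)$ is selected, $p(y)\le\sqrt{p(y)}\max_b\sqrt{p_b(y)}$. Integrate over these $y$ and use (S1), noting that $J$ does not depend on $y$. By Tonelli's theorem, Lemma 2 and $\frac12(\Sigma+\Sigma_Q)\preceq\lambda I$, the probability is at most

$$
\sqrt{\frac J{4\pi}}\int_{\mathbb R}\int_{\mathbb R^n}\sqrt{p\,p_b}\ dy\,db
\le\sqrt{\frac J{4\pi}}\ \rho_Q\int_{\mathbb R}e^{-\|\beta X-bRX\|^2/(8\lambda)}\,db. \tag{S2}
$$

The quadratic $b\mapsto\|\beta X-bRX\|^2$ has leading coefficient $\|X\|^2$ and minimum $\beta^2d_R^2$. The last integral therefore equals $\sqrt{8\pi\lambda}\,\|X\|^{-1}e^{-\beta^2d_R^2/(8\lambda)}$, and the bound on $J$ finishes the proof. ∎

**Proposition 2.** *For $a\ge0$ and $R\in\mathcal G$,*

$$
\mathbb E\,e^{-ad_R^2}\le2(1+4a)^{-k(R)B/4}.
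$$

*Proof.* Since $\|RX\|=\|X\|$ and $|X^\top RX|\le\|X\|^2$,

$$
d_R^2=\|X\|^2-\frac{(X^\top RX)^2}{\|X\|^2}\ge\|X\|^2-|X^\top RX|=\tfrac12\min_\pm\|X\pm RX\|^2. \tag{S3}
$$

For either sign, the eigenvalues $\mu_j$ of $(I\pm R)^\top(I\pm R)$ lie in $[0,4]$ and sum to $2(n\pm\operatorname{tr}R)$. Concavity of the logarithm gives $1+a\mu_j\ge(1+4a)^{\mu_j/4}$. By Lemma 3,

$$
\mathbb E\,e^{-a\|X\pm RX\|^2/2}=\prod_j(1+a\mu_j)^{-1/2}\le(1+4a)^{-(n\pm\operatorname{tr}R)/4}. \tag{S4}
$$

Finally, $n+\operatorname{tr}R\ge n-\operatorname{tr}R=k(R)B$. Add the bounds for the two signs. ∎

### S1.2 Proof of Theorem 1

*(a)* Write $s=\mathrm{SNR}$ and $y=(1+\kappa s/2)^{-B/4}$. Sum Proposition 1 over all $Q$ and all $R\ne I$, and apply Proposition 2 with $a=\beta^2/(8\lambda)=\kappa s/8$. Since a probability is at most one, (3) gives

$$
\mathbb P(\widehat R\ne I)\le\sqrt{2\kappa}\,(1+D)\min\Big\{1,\ 2\sum_{R\ne I}y^{k(R)}\Big\}\le6(1+D)K^2\sqrt\kappa\,y^2.
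$$

Because $\kappa/(1+\kappa s/2)\le2/s$ and $\kappa\ge1$,

$$
K^2\sqrt\kappa\,y^2\le K^2\sqrt{2/s}\,(1+s/2)^{-(B-1)/2}=\varepsilon.
$$

*(b)* If $D\ge1$, the bound exceeds one. If $D<1$, part (a) gives $\mathbb P(\widehat R\ne I)\le12\varepsilon$, and Proposition 1 gives $\mathbb P(\widehat R=I,\ \widehat Q\ne I)\le\sqrt{2\kappa}\,D$. For the last assertion, apply (3) with $y=e^{-\eta B}$.

*(c)* We use Le Cam's two-point argument (see Tsybakov 2009, Chapter 2). The two parameter values give the same law to $X$, and conditional densities $p$ and $p'=p_{\beta,I,Q}$ to $Y$. Given $X$, the two error probabilities of any estimator sum to at least $\int\min(p,p')$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$
\rho_Q^2=\Big(\int\sqrt{pp'}\Big)^2\le\int\min(p,p')\int\max(p,p')\le2\int\min(p,p').
$$

After averaging over $X$, one of the two error probabilities is at least $\rho_Q^2/4$. ∎

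### S1.3 Proof of Theorem 2

Fix $Q$ and let $A=\Sigma_Q^{-1}$. On the event $\{\widehat R=I,\ \widehat Q=Q\}$, the error $\hat\beta-\beta$ equals

$$
T_Q=\frac{X^\top AW^*}{X^\top AX}.
$$

We have $A\Sigma A\preceq\lambda A^2\preceq\kappa A$ and $A\succeq I/\lambda$. Given $X$, the variable $T_Q$ is therefore centered Gaussian with variance at most $\lambda\kappa/\|X\|^2$. By Lemmas 4 and 3,

$$
\mathbb P(|T_Q|>u)\le\mathbb E\,e^{-u^2\|X\|^2/(2\lambda\kappa)}=\Big(1+\frac{u^2}{\lambda\kappa}\Big)^{-n/2}.
$$

Since $\widehat Q$ depends on the noise, we sum over all $K!$ values of $Q$. Adding the bound $\mathbb P(\widehat R\ne I)\le6K!\,\varepsilon$ from Theorem 1(a) proves (4).

Now let $\mathrm{SNR}\ge2$, $t=n^\delta\in[K\log K,\ B/15]$ and $u^2=5\lambda\kappa t/n$. Using $K!\le K^{K-1}$ and $9K^{K+1}\le K^{4K}\le e^{4t}$, we get

$$
6K!\,\varepsilon\le9K^{K+1}2^{-B/2}\le e^{4t}\,2^{-15t/2}\le e^{-t}.
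$$

Also $5t/n\le1/6$, so $\log(1+5t/n)\ge4t/n$, and

$$
K!\,(1+5t/n)^{-n/2}\le e^te^{-2t}=e^{-t}.
$$

Hence the right side of (4) is at most $2e^{-t}$. ∎

### S1.4 Proof of Theorem 3

*(a)* If $K^{\alpha-1}<12$, then $K!$ is bounded in terms of $\alpha$, and Theorem 1(a) suffices. Otherwise $\beta^2/\lambda\ge12K$.

The loss at the true parameter is $Z=W^{*\top}\Sigma^{-1}W^*$, which is $\chi_n^2$ and independent of $X$. The loss at the MLE is no larger, so $\|Y-\beta X\|^2$ and $\|Y-\hat\beta\widehat RX\|^2$ are both at most $\lambda Z$. The triangle inequality gives $\beta^2d_{\widehat R}^2\le4\lambda Z$, and hence $3Kd_{\widehat R}^2\le Z$.

By Lemma 3 and Bernoulli's inequality, $\mathbb E\,e^{Z/(4K)}=(1-\frac1{2K})^{-KB/2}\le2^{B/2}$. Markov's inequality and Proposition 2 now give

$$
\mathbb P(\widehat R=R)\le\mathbb E\,e^{Z/(4K)}\ \mathbb E\,e^{-3d_R^2/4}\le2^{B/2}\cdot2\cdot2^{-k(R)B/2}.
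$$

Applying (3) with $y=2^{-B/2}$ yields $\mathbb P(\widehat R\ne I)\le4K^22^{-B/2}$.

*(b)* Fix $R,Q$ and $u>0$. Let $H$ be either $[\beta+u,\infty)$ or $(-\infty,\beta-u]$. If the maximizer in (S1) lies in $H$, then $H$ carries at least half of the integral. The argument for (S2) therefore gives

$$
\mathbb P(\widehat R=R,\ \widehat Q=Q,\ \hat\beta\in H\mid X)\le2\sqrt{\frac J{4\pi}}\int_He^{-q(b)/(8\lambda)}\,db,
$$

where, because $X+RX$ and $X-RX$ are orthogonal,

$$
q(b)=\|\beta X-bRX\|^2=\tfrac14(\beta-b)^2\|X+RX\|^2+\tfrac14(\beta+b)^2\|X-RX\|^2.
$$

Let $b_H$ minimize $q$ on $H$. Then $q(b_H)\ge u^2\|X+RX\|^2/4$, and $q(b)\ge q(b_H)+\|X\|^2(b-b_H)^2$ on $H$. The conditional probability is thus at most

$$
2\sqrt{2\kappa}\ e^{-u^2\|X+RX\|^2/(32\lambda)}.
$$

Apply (S4) with the plus sign, and sum over $R$, $Q$ and both half-lines:

$$
\mathbb P(|\hat\beta-\beta|\ge u)\le6\sqrt\kappa\,(K!)^2\Big(1+\frac{u^2}{4\lambda}\Big)^{-n/4}.
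$$

Take $t=n^\delta\in[2K\log K,\ n]$ and $u^2=4e^{12}\lambda\kappa t/n$. By concavity, $1+e^{12}\kappa t/n\ge(e^{12}\kappa)^{t/n}$. Moreover, $t\ge2$, $6\le e^t$ and $(K!)^2\le e^t$. The right side is therefore at most $e^{2t}e^{-3t}\kappa^{1/2-t/4}\le e^{-t}$. ∎

### S1.5 Supporting Lemma

This lemma serves only to check Assumption 2 in examples.

**Lemma 1.** *For every $Q\in\mathcal G$, $\ \rho_Q\le\exp\{-\|\Sigma-\Sigma_Q\|_F^2/(16\lambda^2)\}$.*

*Proof.* Let $S=\frac12(\Sigma+\Sigma_Q)$ and $M=\frac12S^{-1/2}(\Sigma-\Sigma_Q)S^{-1/2}$. The matrices $I\pm M$ are positive definite with determinant $\rho_Q^2$, so $\rho_Q^4=\det(I-M^2)\le e^{-\|M\|_F^2}$. Since $S\preceq\lambda I$, we have $\|M\|_F\ge\|\Sigma-\Sigma_Q\|_F/(2\lambda)$. ∎

For example, take the sites $1,\dots,n$ in consecutive blocks, with $K$, an exponential kernel and the white noise variance all fixed. Then $\lambda$ and $\kappa$ are bounded. For any nonidentity permutation $g$ of $\{1,\dots,K\}$, there are $j,j'$ with $g(j')-g(j)\ne j'-j$. Each of the $B-1$ pairs of adjacent blocks thus contains two sites whose lag changes within $\{1,\dots,2K-1\}$. Hence $\|\Sigma-\Sigma_Q\|_F^2\ge c(B-1)$ for all $Q\ne I$, with $c>0$ independent of $B$, and Assumption 2 holds for $B\ge2$.

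### S1.6 Known Technical Lemmas

**Lemma 2 (Gaussian affinity; Kailath 1967).** *Let $f_i$ be the density of $\mathcal N(m_i,S_i)$ with $S_i$ positive definite, $i=1,2$, and let $S=\frac12(S_1+S_2)$. Then*

$$
\int\sqrt{f_1f_2}=\frac{(\det S_1\det S_2)^{1/4}}{(\det S)^{1/2}}\exp\Big\{-\tfrac18(m_1-m_2)^\top S^{-1}(m_1-m_2)\Big\}.
$$

**Lemma 3 (Gaussian integral).** *If $\xi\sim\mathcal N(0,I_n)$, $M$ is symmetric and $I+M$ is positive definite, then $\mathbb E\,e^{-\xi^\top M\xi/2}=\det(I+M)^{-1/2}$.*

**Lemma 4 (Gaussian tail).** *If $\xi\sim\mathcal N(0,1)$ and $z\ge0$, then $\mathbb P(|\xi|>z)\le e^{-z^2/2}$.*
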